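\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\king}{\textup{\textsf{KING}}}
\newcommand{\eking}{\textup{\textsf{EXIST-KING}}}
\newcommand{\fking}{\textup{\textsf{FIND-KING}}}

\title{Hardness of Finding Kings in Tournaments with Missing Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every tournament has a king, a vertex that reaches all others in at most two steps, and one can be found with $O(n)$ randomized queries. For arbitrary $n$-vertex digraphs, Ismaili Alaoui and Mande [FSTTCS'25] showed that deciding whether a king exists takes $\Theta(n^2)$ queries. Their hard inputs have $\Theta(n^2)$ non-adjacent pairs of vertices. We ask how many of these \emph{missing edges} are really needed. For digraphs with at most $k$ missing edges, in unknown positions, we show the following.
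\begin{itemize}
\item Classically, the answer is three. For $k\le 2$, finding a king or reporting that there is none costs as much as finding a king in a tournament. This holds up to a constant factor for deterministic and randomized algorithms, and up to logarithmic factors for quantum algorithms. For $k=3$, the randomized complexity is already $\Theta(n^2)$.
\item Quantumly, the answer is $\Theta(n)$. The complexity is $\Theta(n)$ for every fixed $k\ge3$, and it attains its maximum order $\Theta(n^{3/2})$ if and only if $k=\Omega(n)$. A tournament with a matching removed is already this hard.
\item If kings may use paths of any fixed length $d\ge2$, then the number of missing edges needed to make the decision problem require $\Omega(n^2)$ randomized queries is $\Theta(d^2)$.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

A tournament records the results of a competition in which every two players meet once. Landau~\cite{Lan53} observed that it always has a \emph{king}: a player who beats each opponent either directly or through one intermediary. The guarantee fails as soon as one game is drawn or left unplayed. If two players do not meet and both beat everyone else, then nobody is a king.

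We study kings in the query model, where an algorithm pays for each entry of the adjacency matrix that it reads. For $n$-vertex tournaments, Shen, Sheng, and Wu~\cite{SSW03} proved that finding a king deterministically takes $O(n^{3/2})$ and $\Omega(n^{4/3})$ queries. The randomized complexity is $\Theta(n)$~\cite{MPS23,AGNS24}, and the quantum complexity is $\widetilde\Theta(\sqrt n)$~\cite{MPS23}. For general digraphs, Ismaili Alaoui and Mande~\cite{IM25} proved that merely deciding whether a king exists takes $\Theta(n^2)$ randomized queries.

Their hard inputs consist of two tournaments with very few edges between them, so a constant fraction of all pairs are non-adjacent. Call such a pair a \emph{missing edge}. How many edges must be missing before the problem is as hard as it is in general? Our first result settles this for classical algorithms.

\begin{theorem}\label{thm:main1}
In $n$-vertex digraphs with at most two missing edges, finding a king or reporting that none exists has randomized query complexity $\Theta(n)$ and quantum query complexity $\widetilde\Theta(\sqrt n)$. Its deterministic query complexity is within a constant factor of that of finding a king in a tournament. With three missing edges, deciding whether a king exists has randomized query complexity $\Theta(n^2)$.
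\end{theorem}

The closest earlier work is by Abboud, Grossman, Naor, and Solomon~\cite{AGNS24}. They showed that, classically, three kings of a tournament are as easy to find as one, while four require $\Omega(n^2)$ queries. A known king can be disqualified by giving it a non-adjacent copy, so their problem reduces to ours. The number three, and the classical lower bound for the search problem, therefore come from their work. The new part of Theorem~\ref{thm:main1} is that two \emph{arbitrary} missing edges, in unknown positions, are harmless. Copies are not the only obstruction here: the directed $4$-cycle has two missing edges and no king.

Three missing edges do not make the problem maximally hard for quantum algorithms. The reason is that a digraph has a king as soon as some vertex reaches the endpoints of the missing edges in two steps (Lemma~\ref{lem:endpoints}). Our second result shows that linearly many missing edges are necessary and sufficient.

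\begin{theorem}\label{thm:main2}
In $n$-vertex digraphs with at most $k$ missing edges, where $3\le k\le n$, deciding whether a king exists and finding one both have quantum query complexity $\Omega(n+k\sqrt n)$ and $O(n\sqrt k)$. For $k\ge n$ the complexity is $\Theta(n^{3/2})$. In particular, it is $\Theta(n)$ for each fixed $k\ge3$, and it is $\Theta(n^{3/2})$ if and only if $k=\Omega(n)$.
\end{theorem}

Having a king means having out-radius at most $2$. Gilani, Le Gall, and Zhou~\cite{GLZ26} study the quantum query complexity of testing whether an unrestricted graph has radius or diameter at most $2$, and we claim no priority for the exponent $3/2$ on unrestricted graphs. Theorem~\ref{thm:main2} contributes the dependence on $k$, and a lower bound that loses no logarithmic factor even for a tournament with a matching removed. The bound $\Theta(n^{3/2})$ is also known for finding a vertex of maximum out-degree~\cite{GMPR26} or a strong king~\cite{AK26} in a tournament. Those lower bounds come from counting. Ours adapts the argument of Beame and Machmouchi~\cite{BM12} for surjectivity, with each function value hidden in a constant number of edges.

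Finally, a \emph{$d$-king} is a vertex that reaches all others in at most $d$ steps. For $d\ge3$, a non-adjacent copy need not disqualify a vertex. Nevertheless, a bounded number of missing edges still suffices for hardness.

\begin{theorem}\label{thm:main3}
Fix $d\ge2$ and $k$, and consider deciding whether an $n$-vertex digraph with at most $k$ missing edges has a $d$-king. If $k<\binom d2$, then $O(n)$ deterministic queries suffice. If $k\ge\binom{3d-1}2$, then the randomized query complexity is $\Theta(n^2)$.
\end{theorem}

Our algorithms are not told where the missing edges are, and they allow a pair of vertices to be joined in both directions. Our lower bounds hold for tournaments from which a known set of edges has been deleted.

\subsection{Organization of the Paper}
Section~\ref{s:prelim} fixes notation and states the tools we use. Section~\ref{s:constructions} constructs three families of hard digraphs. Sections~\ref{s:lower} and~\ref{s:upper} prove the lower and upper bounds. Theorem~\ref{thm:main1} follows from Theorems~\ref{thm:lb-few} and~\ref{thm:ub-two}, Theorem~\ref{thm:main2} from Theorems~\ref{thm:lb-quantum} and~\ref{thm:ub-quantum}, and Theorem~\ref{thm:main3} from Theorems~\ref{thm:lb-few} and~\ref{thm:ub-d}. Section~\ref{s:conclusion} lists what remains open.

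\section{Preliminaries}\label{s:prelim}

\subsection{Basic Concepts and Notation}

We write $[n]=\{1,\dots,n\}$ and $[n]_0=\{0,\dots,n-1\}$. The notations $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $n$. Digraphs have no loops. We write $\Gamma^+(v)$ and $\Gamma^-(v)$ for the sets of out-neighbors and in-neighbors of $v$, and put $\Gamma^+[v]=\Gamma^+(v)\cup\{v\}$. The notation $A\Rightarrow B$ means that $a\to b$ for all $a\in A$ and $b\in B$. A vertex $v$ \emph{$2$-reaches} $u$ if there is a directed path of length $0$, $1$ or $2$ from $v$ to $u$. It $2$-reaches a set if it $2$-reaches every member.

A \emph{missing edge} is a pair of distinct vertices with no edge in either direction. We let $S(G)$ be the set of endpoints of the missing edges of $G$. A nonempty digraph without missing edges contains a spanning tournament, and so has a king~\cite{Lan53}. A tournament is \emph{balanced} if all its vertices are kings. Such tournaments exist for every odd order~\cite{Mau80} (see also~\cite[Section~3]{IM25}).

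A digraph is \emph{oriented} if no pair is joined in both directions. \emph{Twins} are two non-adjacent vertices with the same in-neighbors and the same out-neighbors. In an oriented digraph a twin is never a king, because a path $s\to w\to s'$ between twins would force $s'\to w$ as well.

For a vertex set $P$, let $Y(P)$ be the set of vertices outside $P$ that have no in-neighbor in $P$. The following is a version of Maurer's pivoting argument~\cite{Mau80}.

\begin{lemma}\label{lem:pivot}
Let $G$ be a digraph, let $p\in P\subseteq\Gamma^+[p]$, and let $Y=Y(P)$. If $Y=\emptyset$, then $p$ is a king. If no missing edge joins $P$ to $Y$, then every king of $G[Y]$ is a king of $G$.
\end{lemma}
\begin{proof}
Any vertex $v$ with $P\subseteq\Gamma^+[v]$ $2$-reaches all vertices outside $Y$. This applies to $p$. If no missing edge joins $P$ to $Y$, then $Y\Rightarrow P$, so it also applies to each vertex of $Y$.
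\end{proof}

\subsection{Formal Definitions of Computational Tasks}

The input is a digraph on $[n]$, and a query asks whether $u\to v$ is an edge. In the following tasks the input is promised to have at most $k$ missing edges.
\begin{itemize}
\item $\eking_{n,k}$: decide whether there is a king.
\item $\fking_{n,k}$: output a king, or report correctly that there is none.
\item $\eking^{d}_{n,k}$: decide whether there is a $d$-king.
\end{itemize}
Any algorithm for the second task solves the first. We write $\king_n$ for the task of finding a king in a tournament.

\subsection{Query Complexity}

We denote deterministic, randomized and quantum query complexity by $\sD$, $\sR$ and $\sQ$. The last two allow error probability $1/3$.

\begin{lemma}[Quantum search]\label{lem:search}
Suppose that some of $N$ items are marked.
\begin{enumerate}
\item[(a)] If a marked item exists, a uniformly random one can be found with $O(\sqrt N)$ queries in expectation. With $O(\sqrt N\log(1/\varepsilon))$ queries one can do this or report that none exists, with error at most $\varepsilon$~\cite{BBHT98}.
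\item[(b)] If at most $k\ge1$ items are marked, all of them can be found with $O(\sqrt{Nk})$ queries and bounded error~\cite{BCWZ99}.
\item[(c)] If being marked is decided by a bounded-error algorithm of cost $q$, then one can find a marked item or report that none exists with $O(q\sqrt N)$ queries and bounded error~\cite{HMW03}.
\end{enumerate}
\end{lemma}

\begin{lemma}[Ambainis~\cite{Amb02}]\label{lem:adv}
Consider a nonempty set of $1$-inputs and a nonempty set of $0$-inputs of a partial Boolean function $g$, and a relation between them. Call related inputs \emph{partners}. Suppose that each of these $1$-inputs has at least $h$ partners, and each of these $0$-inputs has at least $h'$. Let $\ell_{x,i}$ be the number of partners of $x$ that differ from it at position $i$. If $\ell_{x,i}\,\ell_{y,i}\le\ell$ whenever $x,y$ are partners with $x_i\ne y_i$, then $\sQ(g)=\Omega(\sqrt{hh'/\ell})$.
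\end{lemma}

\section{Tournaments with Deleted Edges}\label{s:constructions}

Our first two constructions have no king (respectively, no $d$-king), but gain one when any one of $\Omega(n^2)$ edges is reversed. This is the pattern of the lower bound in~\cite{IM25}. The first is the counterpart of the hardness of finding a fourth king~\cite{AGNS24}.

\begin{construction}\label{con:three}
Take three nonempty tournaments $A_0,A_1,A_2$ and three non-adjacent pairs $S_0,S_1,S_2$, all disjoint. With indices modulo $3$, add the edges
\[
A_i\Rightarrow A_{i+1}\cup S_i,\qquad S_i\Rightarrow S_{i+1}\cup A_{i+1}\cup A_{i+2}.
\]
The result is oriented, and its only missing edges are $S_0,S_1,S_2$.
\end{construction}

\begin{lemma}\label{lem:three}
The digraph of Construction~\ref{con:three} has no king. For any $x\in A_0$ and $y\in A_2$, reversing the edge $y\to x$ makes $x$ a king.
\end{lemma}
\begin{proof}
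Each $S_i$ is a pair of twins. For $v\in A_i$ we have $\Gamma^+[v]\subseteq A_i\cup A_{i+1}\cup S_i$, while the in-neighbors of $S_{i+2}$ are $A_{i+2}\cup S_{i+1}$. So $v$ is not a king. After the reversal, $x$ reaches $A_1\cup S_0$ directly, $A_2\cup S_1$ through $A_1$, and $S_2\cup(A_0\setminus\{x\})$ through $y$.
\end{proof}

\begin{construction}\label{con:paths}
Let $d\ge2$. Take nonempty tournaments $X,Y$ and directed paths $s_1\cdots s_d$, $\,t_1\cdots t_d$ and $r_1\cdots r_{d-1}$, all disjoint. Add the edges $Y\Rightarrow X\cup\{r_1\}$ and $X\Rightarrow\{s_1,t_1\}$. Direct each remaining pair consisting of a path vertex and a vertex of $X\cup Y$ away from the path vertex. The result is oriented and has at most $\binom{3d-1}2$ missing edges, all between path vertices.
\end{construction}

\begin{lemma}\label{lem:paths}
The digraph of Construction~\ref{con:paths} has no $d$-king. For any $x\in X$ and $y\in Y$, reversing the edge $y\to x$ makes $x$ a $d$-king.
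\end{lemma}
\begin{proof}
The $s$-path can be entered only by an edge from $X$ to $s_1$. Hence a vertex that is neither in $X$ nor on this path needs at least $d+1$ steps to reach $s_d$. Likewise, a vertex on the $s$-path needs at least $d+1$ steps to reach $t_d$. A vertex of $X$ needs two steps to reach $Y$, and so $d+1$ steps to reach $r_{d-1}$.

After the reversal, $x$ reaches all three paths within $d$ steps. It also reaches $Y$ through $s_1$, and the rest of $X$ through $y$.
\end{proof}

The third construction needs a way to specify one of $N$ elements by choosing a constant number of $N$ fixed sets, with linearly many disjoint choices for each element. This is a hypergraph analogue of Ruzsa--Szemer\'edi graphs with induced matchings of linear size~\cite{RS78,FLN02}. We give a direct proof of the statement we need. It combines Behrend's use of spheres~\cite{Beh46} with the random-subset idea from two-server private information retrieval~\cite{CGKS98}.

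\begin{lemma}\label{lem:code}
For every sufficiently large $N$ there are sets $F_1,\dots,F_N\subseteq[N]$ with the following property. Each $x\in[N]$ has a family $\cI(x)$ of $L=\lceil N/18432\rceil$ pairwise disjoint nonempty sets $I\subseteq[N]$, each satisfying $\bigcap_{w\in I}F_w=\{x\}$.
\end{lemma}
\begin{proof}
Let $b$ be the least positive integer with $b^{6b}\ge N$, and let $q=b^4$. Identify the elements of $[N]$ with distinct tuples $x=(x_1,\dots,x_6)$, where $x_i\in[b]_0^{\,b}$. Identify $\mathbb Z_q$ with $[b]_0^{\,4}$ using base-$b$ digits. For $z\in\mathbb Z_q^b$, put $\rho(z)=\sum_t z_t^2\in\mathbb Z_q$.

\emph{The sets.} A \emph{test} is a triple $(i,z,R)$, where $i\in[6]$, $z\in\mathbb Z_q^b$, and $R=(R_1,\dots,R_4)$ is a tuple of subsets of $[b]_0$. An element $y$ \emph{passes} this test if $\rho(y_i-z)\in R_1\times\dots\times R_4$. There are $\tau=6q^b2^{4b}=6(2b)^{4b}$ tests. For large $N$ we have $\tau\le(b-1)^{6(b-1)}<N$. Take $r=\lfloor N/\tau\rfloor$ copies of the collection of all tests, so that $N/2\le r\tau\le N$. Give these $r\tau$ tests distinct indices $w\in[N]$, and let $F_w$ be the set of elements that pass test $w$. For unused indices put $F_w=\emptyset$.

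\emph{A random choice of $I$.} Fix $x$. Choose, uniformly and independently, one of the $r$ copies, a vector $\omega\in\mathbb Z_q^b$, and a tuple $R$. Let $\sigma_1,\dots,\sigma_4$ be the digits of $\rho(\omega)$, and put
\[
R_j^+=R_j\cup\{\sigma_j\},\qquad R_j^-=([b]_0\setminus R_j)\cup\{\sigma_j\}.
\]
Let $I$ consist of the indices, in the chosen copy, of the tests $(i,\,x_i\pm\omega,\,R^\pm)$ for all $i\in[6]$ and all four choices of signs. Then $|I|\le24$. The element $x$ passes all these tests, because $\rho(-\omega)=\rho(\omega)$.

Suppose that $y$ passes them all. Since $R_j^+\cap R_j^-=\{\sigma_j\}$, for every $i$ we have
\[
\rho(y_i-x_i-\omega)=\rho(y_i-x_i+\omega)=\rho(\omega).
\]
The first two expressions sum to $2\rho(y_i-x_i)+2\rho(\omega)$. Thus the integer $2\|y_i-x_i\|_2^2$ is divisible by $q$. It is at most $2b(b-1)^2<q$, so it is zero. Hence $y=x$, and $\bigcap_{w\in I}F_w=\{x\}$.

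\emph{Disjoint choices.} Fix an index $w$ and a choice of signs. The copy agrees with that of $w$ with probability $1/r$, and the vector $x_i\pm\omega$ agrees with probability $q^{-b}$. Given $\omega$, the four subsets are independent, and each is uniform over $2^{b-1}$ possibilities. Therefore
\[
\Pr[w\in I]\le\frac{4}{r\,q^b\,2^{4(b-1)}}=\frac{384}{r\tau}\le\frac{768}N.
\]
Suppose that we have selected fewer than $N/18432$ sets $I$ so far. Their union has fewer than $N/768$ elements, so a new random $I$ avoids it with positive probability. We can thus select $L$ pairwise disjoint sets.
\end{proof}

\begin{construction}\label{con:matching}
Let $m$ be odd with $3\le m\le N$, and take $F_w$ and $\cI(x)$ from Lemma~\ref{lem:code}. Let $f:[2m-2]\to[m]$, and let $I_j\in\cI(f(j))$ for each $j$. Take the disjoint union of a fixed balanced tournament $X$ labelled by $[m]$, a fixed tournament $W$ labelled by $[N]$, and non-adjacent pairs $Q,Z,T_1,\dots,T_{2m-2}$. Put $T=\bigcup_jT_j$, and add edges as follows:
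\begin{enumerate}
\item $X\Rightarrow Q$, \ $Q\Rightarrow Z\cup W$, \ $Z\Rightarrow X\cup W\cup T$, \ $T\Rightarrow X\cup Q$, and $T_j\Rightarrow T_l$ for $j<l$;
\item for $x\in X$ and $w\in W$, add $w\to x$ if $x\in F_w$, and $x\to w$ otherwise;
\item for $w\in W$, add $\{w\}\Rightarrow T_j$ if $w\in I_j$, and $T_j\Rightarrow\{w\}$ otherwise.
\end{enumerate}
The result is a tournament on $5m+N$ vertices with a matching of $2m$ edges removed.
\end{construction}

\begin{lemma}\label{lem:matching}
The kings in Construction~\ref{con:matching} are exactly the vertices of $X$ outside the image of $f$.
\end{lemma}
\begin{proof}
Every vertex of $Q\cup Z\cup T$ has a twin. No vertex of $W$ $2$-reaches $Z$, since the in-neighbors of $Z$ lie in $Q$ and $Q\Rightarrow W$.

Let $x\in X$. It $2$-reaches $X$ because $X$ is balanced, and it reaches $Q$ directly and $Z\cup W$ through $Q$. We have $\Gamma^+[x]\subseteq X\cup Q\cup W$, and the in-neighbors of $T_j$ in this set are exactly the vertices of $I_j$. So $x$ fails to $2$-reach $T_j$ if and only if $x\in F_w$ for all $w\in I_j$. By Lemma~\ref{lem:code}, this holds if and only if $x=f(j)$.
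\end{proof}

\section{Lower Bounds}\label{s:lower}

\subsection{A Constant Number of Missing Edges}

\begin{theorem}\label{thm:lb-few}
For $k\ge3$ we have $\sR(\eking_{n,k})=\Theta(n^2)$ and $\sQ(\eking_{n,k})=\Omega(n)$. For fixed $d\ge2$ and $k\ge\binom{3d-1}2$, we have $\sR(\eking^d_{n,k})=\Theta(n^2)$.
\end{theorem}
\begin{proof}
Reading the whole input gives the upper bounds. For the lower bounds, use Construction~\ref{con:three} with $A_0,A_1,A_2$ as equal in size as possible. Let a string of $M=|A_0||A_2|=\Omega(n^2)$ bits specify which edges between $A_0$ and $A_2$ are reversed. By Lemma~\ref{lem:three}, deciding whether a king exists distinguishes the zero string from the strings of weight one. This takes $\Omega(M)$ randomized queries and $\Omega(\sqrt M)$ quantum queries~\cite{BBBV97}. For $d$-kings, apply the same argument to the edges between $X$ and $Y$ in Construction~\ref{con:paths}, using Lemma~\ref{lem:paths}.
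\end{proof}

\subsection{A Missing Matching}

\begin{theorem}\label{thm:lb-quantum}
For $k\ge3$ we have $\sQ(\eking_{n,k})=\Omega(n+\min\{k,n\}\sqrt n)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lb-few}, it suffices to prove the bound $\Omega(\min\{k,n\}\sqrt n)$ for $k\ge6$ and large $n$. Let $m$ be the largest odd integer that is at most $\min\{k/2,n/10\}$, and let $N=n-5m\ge n/2$.

Describe a digraph from Construction~\ref{con:matching} by the Boolean matrix $B$ whose row $j$ is the indicator vector of $I_j$. A query to the digraph costs at most one query to $B$. Row $j$ determines $f(j)$, which we call its \emph{value}. We use two kinds of matrices.
\begin{itemize}
\item In a \emph{yes-matrix}, one value is absent and every other value occurs twice.
\item In a \emph{no-matrix}, two values occur once and every other value occurs twice.
\end{itemize}
By Lemma~\ref{lem:matching}, the digraph has a king in the first case and has none in the second.

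We relate these matrices following~\cite{BM12}. Let $B$ be a yes-matrix with absent value $c$. Its partners are obtained by choosing two rows with different values and replacing each by a member of $\cI(c)$. They are no-matrices, and there are
\[
h=\tfrac12(2m-2)(2m-4)L^2=2(m-1)(m-2)L^2
\]
of them. Conversely, let $B'$ be a no-matrix in which $a$ and $a'$ occur once. Its partners are obtained by choosing one of the other $m-2$ values and replacing the two rows of that value, in either order, by a member of $\cI(a)$ and a member of $\cI(a')$. There are $h'=2(m-2)L^2$ of them.

Now let $B$ and $B'$ be partners that differ at entry $(j,w)$.
\begin{itemize}
\item At most $(2m-4)L^2$ partners of $B$ change row $j$. If $B_{jw}=0$, then at most $(2m-4)L$ of them change entry $(j,w)$, because at most one member of $\cI(c)$ contains $w$.
\item At most $2L^2$ partners of $B'$ change row $j$. If $B'_{jw}=0$, then at most $2L$ of them change entry $(j,w)$, because at most two members of $\cI(a)\cup\cI(a')$ contain $w$.
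\end{itemize}
One of $B_{jw}$ and $B'_{jw}$ is zero, so we may take $\ell=4(m-2)L^3$ in Lemma~\ref{lem:adv}. Then $hh'/\ell=(m-1)(m-2)L$. Since $L=\Omega(n)$, we obtain a lower bound of $\Omega(m\sqrt n)$.
\end{proof}

\section{Upper Bounds}\label{s:upper}

Both of our algorithms for kings rest on the following criterion. The vertex $p$ in it need not itself be a king.

\begin{lemma}\label{lem:endpoints}
A nonempty digraph $G$ has a king if and only if some vertex $p$ $2$-reaches $S(G)$.
\end{lemma}
\begin{proof}
Any king can serve as $p$. Conversely, given $p$, let $P$ consist of $p$ and, for each $s\in S(G)\setminus\Gamma^+[p]$, one vertex $w$ with $p\to w\to s$. Then $Y=Y(P)$ is disjoint from $S(G)$. If $Y$ is empty, then $p$ is a king by Lemma~\ref{lem:pivot}. Otherwise no missing edge touches $Y$. So $G[Y]$ has a king, and this is a king of $G$ by the same lemma.
\end{proof}

We also need the known algorithms for tournaments to notice when they run into a missing edge. The use of random pivots below follows~\cite{MPS23,AGNS24}.

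\begin{lemma}\label{lem:subroutine}
Let $Y$ be a set of vertices of an $n$-vertex digraph $G$, and suppose that membership in $Y$ can be tested with $q\ge1$ queries. One can report that $Y$ is empty, return a missing edge inside $Y$, or return a king of $G[Y]$, using
\begin{itemize}
\item $O(qn+\sD(\king_n))$ deterministic queries;
\item $O(qn)$ randomized queries in expectation, without error; or
\item $\widetilde O(q\sqrt n)$ quantum queries with error $O(1/n)$, even if the membership test is a bounded-error quantum algorithm.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Deterministic.} Compute $Y$, and suppose that it is nonempty. Define a tournament on $[n]$ as follows. A pair inside $Y$ with exactly one edge in $G$ keeps that edge, $Y$ beats its complement, and all other pairs are directed by label. All its kings lie in $Y$. Run an optimal algorithm for $\king_n$ on it, using at most two queries to $G$ per query. If the algorithm queries a missing edge of $G[Y]$, return that edge.

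Otherwise, let $y$ be the output. We claim that $y$ $2$-reaches every $u\in Y$ along queried edges. If not, direct all unqueried pairs at $y$ towards $y$, and all unqueried pairs at $u$ away from $u$. This gives a tournament consistent with the answers in which $y$ is not a king, a contradiction. The paths in question stay inside $Y$, so they are paths of $G[Y]$.

\emph{Randomized.} Put $Y_0=Y$, and stop if it is empty. At stage $i$, choose $p_i\in Y_i$ uniformly at random. If $p_i$ is non-adjacent to another vertex of $Y_i$, return that missing edge. Otherwise let
\[
Y_{i+1}=\{y\in Y_i: y\to p_i\text{ and }p_i\not\to y\}.
\]
If $Y_{i+1}$ is empty, return $p_i$. By Lemma~\ref{lem:pivot}, it is a king of $G[Y_i]$, hence of $G[Y_{i-1}]$, and so on down to $G[Y_0]$. The condition defining $Y_{i+1}$ holds for at most one ordering of each pair, so $\mathbb E|Y_{i+1}|\le|Y_i|/2$. Stage $i$ costs $O(|Y_i|)$ queries, which gives the bound.

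\emph{Quantum.} Run the same procedure without listing the sets. Use Lemma~\ref{lem:search}(a), with error $n^{-2}$, to sample $p_i$, to look for a non-adjacent vertex, and to test emptiness. With probability at least $1-O(1/n)$ there are at most $2\lceil\log_2n\rceil$ stages, and we stop after that many. Membership in each $Y_i$ can be tested with error $n^{-10}$ using $O(q\log n)$ queries.
\end{proof}

\subsection{Two Missing Edges}

The \emph{type} of a vertex $x\notin S$ over a set $S$ is the pair $(\Gamma^+(x)\cap S,\ \Gamma^-(x)\cap S)$. With two missing edges, the existence of a king is witnessed by any sample that contains every type. Lemma~\ref{lem:three} shows that this fails for three.

\begin{lemma}\label{lem:types}
Let $G$ have at most two missing edges, and let $S=S(G)$. Let $R$ be a vertex set that contains $S$ and a vertex of every type over $S$ that occurs in $G$. If $G$ has a king, then so does $G[R]$.
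\end{lemma}
\begin{proof}
We may assume that $S\ne\emptyset$. By Lemma~\ref{lem:endpoints}, it is enough to find a vertex that $2$-reaches $S$ in $G[R]$. Let $v$ be a king of $G$. If $v\in S$, take its paths of length at most $2$ to $S$, and replace each middle vertex outside $S$ by a vertex of $R$ of the same type. So assume that $v\notin S$. There are two cases.
\begin{enumerate}
\item Suppose that every missing edge has an endpoint with an in-neighbor outside $S$. Then there are $x,y\in R\setminus S$, possibly equal, such that $\Gamma^+(x)\cup\Gamma^+(y)$ meets every missing edge. We may assume that $y\in\Gamma^+[x]$. In $G[R]$, the set $Y(\{x,y\})$ contains no missing edge, and no missing edge touches $x$ or $y$. Lemma~\ref{lem:pivot} gives a king of $G[R]$.

\item Otherwise, for some missing edge $\{a,b\}$, all in-neighbors of $a$ and $b$ lie in $S$. Then $v\to c\to a$ and $v\to c'\to b$ for some $c,c'\in S\setminus\{a,b\}$. If $|S|=3$, then $c=c'$ is adjacent to both $a$ and $b$, although it lies on a missing edge. This is impossible, so $S=\{a,b,c,e\}$ for a fourth vertex $e$.

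If $v$ $2$-reaches $e$ in $G[S\cup\{v\}]$, then a vertex of $R$ of the same type as $v$ $2$-reaches $S$ in $G[R]$. If not, then $v\not\to e$, so $c'=c$. Moreover $v\to w\to e$ for some $w\notin S$. Let $w'\in R$ have the type of $w$. We have $c\to a$, $c\to b$ and $w'\to e$, and the vertices $c$ and $w'$ are adjacent. If $c\to w'$, then $c$ $2$-reaches $S$ in $G[R]$. If $w'\to c$, then $w'$ does.\qedhere
\end{enumerate}
\end{proof}

Searching for all the missing edges would be too expensive. The algorithm instead ignores each of them until it gets in the way.

\begin{theorem}\label{thm:ub-two}
For $k\le2$ we have
\[
\sD(\fking_{n,k})=\Theta(\sD(\king_n)),\quad \sR(\fking_{n,k})=\Theta(n),\quad \sQ(\fking_{n,k})=\widetilde\Theta(\sqrt n).
\]
\end{theorem}
\begin{proof}
The lower bounds are inherited from tournaments~\cite{MPS23}. For the upper bounds, maintain the set $M$ of missing edges discovered so far, initially empty. Let $S_M$ be its set of endpoints. A round has four steps.
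\begin{enumerate}
\item For each of the at most $4^4$ types over $S_M$, find a vertex of that type if there is one. Let $R$ consist of these vertices and $S_M$. Then $R$ is nonempty and $|R|=O(1)$.
\item Search for a missing edge outside $M$ with an endpoint in $R$. If there is one, add it to $M$ and start a new round.
\item Read $G[R]$. If it has no king, report that $G$ has no king.
\item Let $p$ be a king of $G[R]$, and put $P=\Gamma^+[p]\cap R$. Apply Lemma~\ref{lem:subroutine} to the set $Y=Y(P)$ in $G$. If $Y$ is empty, output $p$. If a king of $G[Y]$ is returned, output it. If a missing edge is returned, add it to $M$ and start a new round.
\end{enumerate}
To justify Step~3, form $G'$ from $G$ by placing an edge on every missing pair outside $M$. By Step~2, no new edge touches $R$. Thus $G'[R]=G[R]$, and all types over $S(G')=S_M$ are unchanged. If $G[R]$ has no king, then $G'$ has none by Lemma~\ref{lem:types}, and so neither does $G$.

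In Step~4, $Y$ is disjoint from $R$ because $p$ is a king of $G[R]$. Every missing edge that touches $P$ belongs to $M$, and so has both endpoints in $R$. Hence no missing edge joins $P$ to $Y$, and the output is correct by Lemma~\ref{lem:pivot}. Also, any missing edge inside $Y$ is new.

Each restart enlarges $M$, so there are at most three rounds. A round makes one call to Lemma~\ref{lem:subroutine} with $q=O(1)$. It also performs $O(1)$ searches among $O(n)$ items, each of which can be checked with $O(1)$ queries. These searches cost $O(n)$ classical queries, or $\widetilde O(\sqrt n)$ quantum queries with error $O(1/n)$. The bounds follow, using $\sD(\king_n)=\Omega(n)$ in the deterministic case and Markov's inequality in the randomized case.
\end{proof}

\subsection{A Quantum Algorithm for \texorpdfstring{$k$}{k} Missing Edges}

\begin{theorem}\label{thm:ub-quantum}
For $k\ge1$ we have $\sQ(\fking_{n,k})=O(n\sqrt{\min\{k,n\}})$.
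\end{theorem}
\begin{proof}
Whether one vertex $2$-reaches another can be decided with $O(\sqrt n)$ queries. For a known nonempty set $S$, two applications of Lemma~\ref{lem:search}(c) therefore find a vertex that $2$-reaches $S$, or report that there is none, with $O(n\sqrt{|S|})$ queries. Taking $S=[n]$ proves the theorem for $k\ge n$.

Let $k<n$. Find all missing edges with $O(n\sqrt k)$ queries, by Lemma~\ref{lem:search}(b). Since $|S(G)|\le2k$, another $O(n\sqrt k)$ queries find a vertex $p$ that $2$-reaches $S(G)$. If there is no such vertex, report that there is no king.

Otherwise, construct the set $P$ from the proof of Lemma~\ref{lem:endpoints}. This takes at most $2k$ searches, each of which has a solution. By Lemma~\ref{lem:search}(a), their total expected cost is $O(k\sqrt n)=O(n\sqrt k)$. As $|P|\le2k+1$, membership in $Y=Y(P)$ can be tested with $O(\sqrt k)$ quantum queries. No missing edge touches $Y$. So Lemma~\ref{lem:subroutine} either reports that $Y$ is empty or returns a king of $G[Y]$, using $\widetilde O(\sqrt{nk})$ queries. In the first case $p$ is a king of $G$, and in the second the returned vertex is.

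There are a constant number of phases. We reduce the error of each to a small constant, and stop the algorithm once it exceeds a large constant times $n\sqrt k$ queries.
\end{proof}

This yields a quantum version of the threshold of Abboud et al.~\cite{AGNS24}.

\begin{corollary}
Fix $t\ge1$. The quantum query complexity of finding $t$ kings of an $n$-vertex tournament, or all its kings if there are fewer, is $\widetilde\Theta(\sqrt n)$ for $t\le3$ and $\Theta(n)$ for $t\ge4$.
\end{corollary}
\begin{proof}
Give a twin to each king found so far. The new digraph has at most $t-1$ missing edges, and its kings are exactly the kings not yet found. So $t$ applications of Theorem~\ref{thm:ub-two} or Theorem~\ref{thm:ub-quantum} give the upper bounds.

The bound $\Omega(\sqrt n)$ is from~\cite{MPS23}. For $t\ge4$, contract each pair $S_i$ in Construction~\ref{con:three} to a single vertex. A correct output contains a vertex other than these three if and only if the uncontracted digraph has a king. The proof of Theorem~\ref{thm:lb-few} now gives $\Omega(n)$.
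\end{proof}

\subsection{Longer Paths}

We first extend Landau's argument about vertices of maximum out-degree. Call a set of vertices \emph{closed} if no edge enters it from outside.

\begin{lemma}\label{lem:landau}
Let $d\ge2$, and let $G$ have at most $k<\binom d2$ missing edges. Then $G$ has a $d$-king or a nonempty closed set of size at most $k$.
\end{lemma}
\begin{proof}
Let $v$ have the maximum out-degree $\Delta$, and let $B_i$ be the set of vertices at distance at most $i$ from $v$. Suppose that $v=x_0,x_1,\dots,x_{d+1}$ is a shortest path. For $3\le j\le d+1$, the set $B_{j-2}$ contains $\Gamma^+[v]$ and $x_2,\dots,x_{j-2}$, so $|B_{j-2}|\ge\Delta+j-2$. No edge goes from $B_{j-2}$ to $x_j$, and at most $\Delta$ go the other way. Hence at least $j-2$ missing edges join $x_j$ to $B_{j-2}$. These edges are distinct for different $j$, and so there are at least $\binom d2$ in total, a contradiction.

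Thus every vertex reachable from $v$ is within distance $d$. If $v$ is not a $d$-king, then the unreachable vertices form a nonempty closed set. Each of them is non-adjacent to at least one of the $\Delta+1$ vertices of $\Gamma^+[v]$, so there are at most $k$ of them.
\end{proof}

\begin{theorem}\label{thm:ub-d}
For $d\ge2$ and $k<\binom d2$, we have $\sD(\eking^d_{n,k})=O(k^2n)$.
\end{theorem}
\begin{proof}
For $k=0$ the answer is always yes, so let $k\ge1$. We first find the set $U$ of vertices of in-degree less than $k$ by elimination, as in~\cite{BNTV21}. Call a vertex \emph{alive} until $k$ edges into it have been seen. While two alive vertices form an unexamined pair, query both directions of that pair. Each examined pair is missing or reveals an edge into an alive vertex, so at most $k+kn$ pairs are examined. If $a$ vertices survive, then $\binom a2\le k+(k-1)a$, so $a=O(k)$. Reading all edges into the survivors determines $U$ and the in-neighbors of its members.

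A closed set of size at most $k$ lies in $U$. So if $U$ contains no nonempty closed set, then Lemma~\ref{lem:landau} lets us answer yes. Otherwise every $d$-king lies in such a set, and it remains to test each $x\in U$. Fewer than $2k$ vertices lie outside $\Gamma^+[x]$. Read all edges leaving $x$ and all edges entering these vertices. This costs $O(kn)$ queries and reveals every shortest path from $x$. Since $|U|=O(k)$, the total cost is $O(k^2n)$.
\end{proof}

\section{Conclusion}\label{s:conclusion}

We determined how many edges must be missing before kings are as hard to find as in arbitrary digraphs. For classical algorithms three are necessary and sufficient, and for quantum algorithms the number is $\Theta(n)$. Two questions remain. Our quantum bounds $\Omega(n+k\sqrt n)$ and $O(n\sqrt k)$ match when $k\ge3$ is constant and when $k=\Theta(n)$, but we have not determined the complexity in between. For $d$-kings with $d\ge3$, we located the classical threshold only within a constant factor, between $\binom d2$ and $\binom{3d-1}2$.

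\end{document}
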